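# A SHORT PROOF OF THE LARGE-UPDATE ITERATION BOUND FOR LO BASED ON THE KERNEL FUNCTION OF LI, ZHANG AND JI

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Zhang and Ji proposed a primal-dual interior-point algorithm for linear optimization based on a kernel function with parameter $p\ge1$. For a centered start with $\mu^0=1$, a fixed barrier update parameter and a threshold $1\le\tau=O(n)$, they obtained the iteration bound $O\big(p\sqrt n(1+\frac1p\log n)^2\log\frac n\varepsilon\big)$. A short, self-contained proof of this theorem is given, for the same algorithm and the same step size. One mean value estimate and Taylor's formula replace the usual five lemmas on the step size. The square root of the barrier function then falls by a fixed amount in every inner iteration, and the bound follows with explicit constants.

**Keywords:** linear optimization; kernel function; primal-dual interior-point algorithm; large-update methods; descent lemma.

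## 1. Introduction

We are concerned with the linear optimization (LO) problem

$$(P)\qquad \min\{c^Tx:\ Ax=b,\ x\ge0\}$$

and its dual

$$(D)\qquad \max\{b^Ty:\ A^Ty+s=c,\ s\ge0\},$$

where $A\in\mathbb R^{m\times n}$ has rank $m$, $b\in\mathbb R^m$ and $c\in\mathbb R^n$.

The classical iteration bound for large-update interior-point methods (IPMs) with the logarithmic barrier is $O(n\log\frac n\varepsilon)$; see [8]. Peng et al. [7] lowered it to $O(\sqrt n\log n\log\frac n\varepsilon)$ by means of self-regular kernel functions. Bai et al. [2] simplified the analysis and turned it into a general scheme for the so-called eligible kernel functions. Amini and Peyghami [1] gave a simplified analysis for a further family, and Lesaja and Roos [3] carried the scheme of [2] over to complementarity problems. Li et al. [5] applied this scheme to

$$\psi(t)=\frac{t^2-1}{2}-\int_1^t g(\xi)\,d\xi,\qquad g(t):=t^{-2p}\exp\Big(\frac pt-p\Big),\qquad p\ge1. \tag{1}$$

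Their main result [5, Theorem 2] is the bound $O\big(p\sqrt n(1+\frac1p\log n)^2\log\frac n\varepsilon\big)$ for the large-update method with a centered start and threshold $O(n)$.

The scheme of [2] is the simplest earlier route to this theorem that we know of. Most of its work goes into the decrease of the barrier function in one step. One bounds the second derivative of a majorant along the step, integrates to get an implicit inequality for the step size, solves that inequality in the worst case, compares the solution with the default step size, and finally estimates the majorant. These five stages are Lemmas 6–10 of [5], which are quoted there without proof.

In this paper we prove the theorem without these stages. The default step size has the form $1/\psi''(r)$, and a single inequality shows that such a step takes no scaled coordinate below $r$. Since $\psi''\le\psi''(r)$ on $[r,\infty)$, the textbook estimate for a gradient step [6] applies. This view of the step comes from gradient descent under generalized smoothness, where H. Li et al. [4, Lemma 3.3 and Remark 3.4] likewise use the curvature that corresponds to twice the current gradient norm. The use of exponential convexity is due to [7], and the elementary estimates in our Lemmas 1 and 2 follow [2], [5]. Every estimate that we use is proved below.

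Section 2 describes the algorithm, and Section 3 collects the properties of the kernel function. Section 4 treats the update of the barrier parameter and the inner step. The iteration bound is proved in Section 5, and Section 6 compares the proof with the earlier one.

Our notation is the following. The Euclidean norm is $\|\cdot\|$, and $e$ is the vector of ones. Products, quotients, square roots and inequalities of vectors are understood coordinatewise.

## 2. Preliminaries

Let $(x,y,s)$ be strictly feasible, that is, $Ax=b$, $A^Ty+s=c$ and $x,s>0$. For $\mu>0$ put

$$v:=\sqrt{\frac{xs}{\mu}},\qquad \Psi(v):=\sum_{i=1}^n\psi(v_i),\qquad \sigma:=\|\nabla\Psi(v)\|.$$

The point is the $\mu$-center exactly when $v=e$. The search direction is the solution of

$$A\Delta x=0,\qquad A^T\Delta y+\Delta s=0,\qquad s\Delta x+x\Delta s=-\mu v\nabla\Psi(v), \tag{2}$$

which exists and is unique because $A$ has full row rank. The scaled directions $d_x:=v\Delta x/x$ and $d_s:=v\Delta s/s$ satisfy $d_x^Td_s=\Delta x^T\Delta s/\mu=0$. Hence

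$$d_x+d_s=-\nabla\Psi(v),\qquad \|d_x\|^2+\|d_s\|^2=\sigma^2. \tag{3}$$

A step of size $\alpha$ preserves the equality constraints and gives

$$x_+=\frac xv(v+\alpha d_x),\qquad s_+=\frac sv(v+\alpha d_s),\qquad v_+=\sqrt{(v+\alpha d_x)(v+\alpha d_s)}. \tag{4}$$

On $(0,1]$ the derivative $\psi'(t)=t-g(t)$ increases from $-\infty$ to $0$. We may therefore define $r\in(0,1]$ and the step size $\alpha$ by

$$\psi'(r)=-2\sigma,\qquad \alpha:=\frac1{\psi''(r)}. \tag{5}$$

**Algorithm 1: Primal-dual algorithm for LO**

> **Input:** parameters $\tau\ge1$, $0<\theta<1$, $\varepsilon>0$; a strictly feasible point $(x^0,y^0,s^0)$ and $\mu^0>0$ with $\Psi(\sqrt{x^0s^0/\mu^0})\le\tau$.
>
> $(x,y,s):=(x^0,y^0,s^0)$; $\mu:=\mu^0$;
> **while** $n\mu>\varepsilon$ **do** (outer iteration)
> $\quad\mu:=(1-\theta)\mu$; $v:=\sqrt{xs/\mu}$;
> $\quad$**while** $\Psi(v)>\tau$ **do** (inner iteration)
> $\qquad$compute the direction from (2) and $\alpha$ from (5);
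> $\qquad(x,y,s):=(x,y,s)+\alpha(\Delta x,\Delta y,\Delta s)$; $v:=\sqrt{xs/\mu}$;
> $\quad$**end**
> **end**

**Remark 1** In the notation of [5] we have $\sigma=2\delta$ and $r=\rho(2\delta)$. Thus (5) is exactly the default step size $\tilde\alpha$ of [5, (25)].

**Remark 2** The analysis in [5] also uses $\Psi(v)\le\tau$ before the first update, and its count of outer iterations takes $\mu^0=1$. Both hold for the usual start $x^0=s^0=e$, $\mu^0=1$, provided by the self-dual embedding [8].

## 3. The kernel (barrier) function and its properties

From (1) we get $\psi(1)=\psi'(1)=0$ and

$$\psi''(t)=1+p\Big(\frac2t+\frac1{t^2}\Big)g(t). \tag{6}$$

As $g$ is positive and decreasing, $\psi''$ is decreasing and greater than $1$. In particular $\psi\ge0$. We shall measure progress by

$$\Phi(v):=\sqrt{2\Psi(v)}.$$

**Lemma 1** *For all positive vectors $u,v\in\mathbb R^n$,*

(a) $\|v-e\|\le\Phi(v)\le\|\nabla\Psi(v)\|$,

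(b) $\Psi(\sqrt{uv})\le\frac12\big(\Psi(u)+\Psi(v)\big)$.

**Proof.** Since $\psi''>1$, Taylor's formula at $1$ gives $\psi(t)\ge\frac12(t-1)^2$, and Taylor's formula at $t$ gives

$$0=\psi(1)\ge\psi(t)+\psi'(t)(1-t)+\tfrac12(1-t)^2\ge\psi(t)-\tfrac12\psi'(t)^2.$$

Summing over the coordinates proves (a). The function $t\psi'(t)=t^2-t^{1-2p}\exp(p/t-p)$ is increasing, so $z\mapsto\psi(\exp z)$ is convex. This proves (b). ∎

## 4. Analysis of the algorithm

We show that $\Phi$ is at most

$$R:=\frac{\sqrt n+\sqrt{2\tau}}{\sqrt{1-\theta}} \tag{7}$$

after an update of $\mu$, and that every inner iteration lowers it by a fixed amount.

### 4.1. Growth of the barrier function

**Lemma 2** *If $\Psi(v)\le\tau$, then $\|v\|\le\sqrt n+\sqrt{2\tau}$ and $\Phi(v/\sqrt{1-\theta})\le R$.*

**Proof.** The first bound follows from Lemma 1(a) and $\Phi(v)\le\sqrt{2\tau}$. Let $\beta=1/\sqrt{1-\theta}$. By (1), $2\psi(t)-t^2$ is decreasing, and therefore

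$$\Phi(\beta v)^2\le\Phi(v)^2+(\beta^2-1)\|v\|^2\le\beta^2\big(\sqrt n+\sqrt{2\tau}\big)^2=R^2.\qquad∎$$

### 4.2. Decrease for the default step size

The next inequality is known from [2]. Its proof is the main simplification.

**Lemma 3** *The step size* (5) *gives $x_+,s_+>0$ and $\Psi(v_+)\le\Psi(v)-\frac14\alpha\sigma^2$.*

**Proof.** On $[r,\infty)$ we have $\psi''\le\psi''(r)=1/\alpha$. By the mean value theorem, for every $i$,

$$\psi'(r+\alpha\sigma)\le\psi'(r)+\sigma=-\sigma\le\psi'(v_i). \tag{8}$$

Since $\psi'$ is strictly increasing, $v_i\ge r+\alpha\sigma$. Let $d$ be either $d_x$ or $d_s$. Then $\|d\|\le\sigma$ by (3), so all coordinates of $v$ and of $v+\alpha d$ lie in $[r,\infty)$. Thus $x_+,s_+>0$ by (4), and Taylor's formula with $\psi''\le1/\alpha$ gives

$$\Psi(v+\alpha d)\le\Psi(v)+\alpha\nabla\Psi(v)^Td+\frac\alpha2\|d\|^2.$$

Average this over $d=d_x$ and $d=d_s$. By (4), Lemma 1(b) and (3),

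$$\Psi(v_+)\le\Psi(v)-\frac\alpha2\sigma^2+\frac\alpha4\sigma^2.\qquad∎$$

**Theorem 1** *Put $\Lambda:=1+\frac1p\log(2R+1)$ and $\kappa:=1/(36p\Lambda^2)$. If $\sqrt2\le\Phi(v)\le R$, then the step size* (5) *gives*

$$\Phi(v_+)\le\Phi(v)-\kappa.$$

**Proof.** Write $\Phi=\Phi(v)$. Lemma 1(a) gives $\sigma\ge\Phi\ge\sqrt2>\frac43$, and (5) gives $g(r)=r+2\sigma$. From (6) and $r\le1\le p$ we obtain

$$\frac{r^2}{\alpha}=r^2+p(2r+1)(r+2\sigma)\le p(4+6\sigma)\le9p\sigma. \tag{9}$$

We claim that $\sigma r^2\ge\Phi/\Lambda^2$. This is clear if $\sigma r^2\ge R$, because $R\ge\Phi$ and $\Lambda\ge1$. Otherwise

$$\exp\Big(\frac pr-p\Big)=r^{2p}(r+2\sigma)\le1+2\sigma r^2\le1+2R,$$

so $1/r\le\Lambda$, and the claim follows from $\sigma\ge\Phi$. Now Lemma 3, (9) and the claim yield

$$\Phi(v_+)^2\le\Phi^2-\frac{\alpha\sigma^2}2\le\Phi^2-\frac{\sigma r^2}{18p}\le\Phi^2-2\kappa\Phi\le(\Phi-\kappa)^2.$$

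Since $\kappa<1<\Phi$, taking square roots finishes the proof. ∎

## 5. Iteration complexity

We can now prove Theorem 2 of [5], with explicit constants.

**Theorem 2** *Let $p\ge1$, let the input be as specified in Algorithm 1 with $\varepsilon<n\mu^0$, and let $R$ be given by* (7). *The algorithm stops after a total of at most*

$$36\,pR\Big(1+\frac1p\log(2R+1)\Big)^2\Big\lceil\frac1\theta\log\frac{n\mu^0}\varepsilon\Big\rceil \tag{10}$$

*inner iterations. Its output is an $\varepsilon$-approximate solution of $(P)$ and $(D)$, in the sense that it is strictly feasible with $n\mu\le\varepsilon$ and $\Psi(v)\le\tau$. Its duality gap satisfies*

$$c^Tx-b^Ty\le\big(1+\sqrt{2\tau/n}\big)^2\varepsilon. \tag{11}$$

*In particular, for $\mu^0=1$, fixed $\theta\in(0,1)$, $\tau=O(n)$ and $n/\varepsilon\ge2$, the gap is $O(\varepsilon)$ and the number of iterations is*

$$O\Big(p\sqrt n\Big(1+\frac1p\log n\Big)^2\log\frac n\varepsilon\Big),$$

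*with an implied constant that does not depend on $p$.*

**Proof.** Suppose that an outer iteration begins at a strictly feasible point with $\Psi(v)\le\tau$, as the first one does. After the update of $\mu$ we have $\Phi(v)\le R$ by Lemma 2. An inner iteration is performed only if $\Phi(v)>\sqrt{2\tau}\ge\sqrt2$. Each one preserves strict feasibility by Lemma 3 and lowers $\Phi$ by at least $\kappa$ by Theorem 1. As $\Phi\ge0$, the inner loop ends after at most $R/\kappa=36pR\Lambda^2$ steps, and then $\Psi(v)\le\tau$ holds again.

After $k$ outer iterations, $n\mu=n\mu^0(1-\theta)^k\le n\mu^0\exp(-\theta k)$. So there are at most $\lceil\frac1\theta\log\frac{n\mu^0}{\varepsilon}\rceil$ of them, which proves (10). At termination, $c^Tx-b^Ty=x^Ts=\mu\|v\|^2$ and $\mu\le\varepsilon/n$, so Lemma 2 gives (11).

For fixed $\theta$ and $\tau=O(n)$ we have $R=O(\sqrt n)$. Hence $\Lambda=O(1+\frac1p\log n)$ uniformly in $p\ge1$, and the last assertion follows. ∎

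**Corollary 1** *In the setting of the last assertion of Theorem 2, with $n\ge3$, the choice $p=\log n$ gives $O(\sqrt n\log n\log\frac n\varepsilon)$ iterations.*

**Remark 3** The condition $n/\varepsilon\ge2$ serves only to absorb the rounding in (10). A duality gap of at most $\varepsilon$ is obtained by dividing the accuracy parameter by the factor in (11), which leaves the order of the bound unchanged. Theorem 2 also holds, with the same proof, for any line search that keeps $x,s>0$ and lowers $\Psi$ at least as much as the step size (5).

## 6. Concluding remarks

We have proved the main theorem of [5] from elementary calculus, without changing the algorithm, the step size or the range of $p$. The proof is shorter than the one based on the scheme of [2] in three places.

First, inequality (8) and Taylor's formula replace Lemmas 6–10 of [5] together with their proofs in the literature. No implicit inequality for the step size and no intermediate step size occur. Second, the passage from the gradient norm to the barrier function in [5, (30)] relies on the monotonicity of $\delta/(1+\frac1p\log(4\delta+1))^2$, which calls for a separate verification. The two cases in the proof of Theorem 1 make this unnecessary. Third, working with $\Phi$ reduces the required case of the recurrence lemma [5, Lemma 11] to completing a square.

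Nothing is lost in the constants. The proof of Theorem 1 is valid for any upper bound $R$ on $\Phi$. Taking $R=\sqrt{2\Psi_0}$, where $\Psi_0$ is the value of $\Psi$ just after an update, bounds the length of the inner loop by

$$2\sqrt2\cdot18p\,\Big(1+\frac1p\log\big(2\sqrt{2\Psi_0}+1\big)\Big)^2\Psi_0^{1/2}.$$

This is Lemma 12 of [5], with $18p$ in place of $18p+2$.

The proof of Lemma 3 works for every exponentially convex kernel function with a positive, decreasing second derivative, and so for all eligible kernel functions of [2]. It would be interesting to see how far it also shortens the analysis of kernel-based IPMs for complementarity problems and for optimization over symmetric cones.
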